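\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,array}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\sE}{\mathsf{E}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\acc}{acc}
\newcommand{\para}[1]{\par\medskip\noindent\textbf{#1}\quad}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{One Oscillation Inequality for Local and Global MCMC Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give one short proof of the two main mixing theorems of Daeijavad and Asoodeh: exponential convergence in $\sE_\gamma$-divergence for projected Langevin Monte Carlo with a smooth, possibly non-convex potential, and a warm-start bound for independent Metropolis--Hastings with an unbounded importance weight. The proof follows the quantity $\sup_C g-\gamma\inf_C g$ as the kernel acts on a test function $g$. An elementary inequality shows that it contracts whenever the transition laws from $C$ are close and coincide outside $C$. For the Langevin chain, $C$ is the whole space. For the independence sampler, it is a sublevel set of the weight. The argument is self-contained and uses no coupling, residual kernel, or formula for contraction coefficients. It also improves the constants in the Metropolis--Hastings bound and determines the local contraction coefficient exactly.
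\end{abstract}

\section{Introduction}

A Markov chain Monte Carlo method is useful only if its chain forgets the initial state in a reasonable time. Daeijavad and Asoodeh \cite{DA26a} measure this in the hockey-stick divergences $\sE_\gamma$, $\gamma\ge1$, a family that starts at total variation. They prove a global theorem for projected Langevin Monte Carlo (P-LMC) \cite[Theorem~1]{DA26a} and a local theorem for independent Metropolis--Hastings (IMH) \cite[Theorem~3]{DA26a}. Their bounds for other divergences are derived from these two.

The two theorems have unrelated proofs. The global one rests on a strong data processing inequality (SDPI) imported from \cite{ADC20}. The local one faces an obstacle: IMH contracts only on a core $C_R=\{w\le R\}$, where $w$ is the importance weight, and the chain can leave the core. The direct recursion in \cite{DA26a} pays for this at every step and gives a weaker bound. The theorem is therefore proved there by coupling two chains and then estimating the probability of a long run of rejections.

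The obstacle disappears if one compares two starting points in the core. Both accept every proposal that falls outside it, so their transition laws coincide there, and what happens after an exit cancels from the comparison. The local contraction can then be iterated exactly like a global one.

\para{Contributions.}
Our first contribution is an inequality for test functions (Lemma~\ref{lem:osc}) that performs this iteration for every $\gamma\ge1$. Its proof takes a few lines and uses only the definition of $\sE_\gamma$.

Our second contribution is a derivation of both theorems, at full strength, from this lemma and a computation of a single transition (Theorems~\ref{thm:plmc} and~\ref{thm:imh}). Table~\ref{tab:compare} lists the ingredients. For P-LMC, the existing proof is short once the imported SDPI is granted, and the saving is that nothing has to be imported. For IMH, the same lemma replaces the coupling, the rejection profile, and the splitting of the kernel.

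Our third contribution consists of by-products. The IMH bound loses the warm-start factor in its geometric term. The local contraction coefficient equals the largest rejection probability on the core (Corollary~\ref{cor:exact}). The polynomial rate under a moment condition follows without tail integration (Corollary~\ref{cor:moment}).

\begin{table}[t]
\caption{Ingredients of the proofs.}
\label{tab:compare}
\centering
\begin{tabular}{|m{14mm}|m{78mm}|m{60mm}|}
\hline
Chain & Proof in \cite{DA26a} & Proof given here\\
\hline
P-LMC & Two-point formula of \cite{ADC20}; factorization into three kernels; joint convexity; data processing; Gaussian computation & Lemma~\ref{lem:osc}; Gaussian computation\\
\hline
IMH & Coupling and meeting time, as in \cite{RR11,DJKW24}; rejection profile; residual kernel; data processing; test on an atom; interpolation in $\gamma$ & Lemma~\ref{lem:osc}; comparison of two one-step laws; test on an atom; interpolation in $\gamma$\\
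\hline
\end{tabular}
\end{table}

\para{Relation to prior work on contraction and P-LMC.}
Following the maximum and minimum of $\sK^kg$ is a classical method that goes back to Markov; see \cite{Dob56,Sen06}, and \cite{HM11} for a weighted version. When $\gamma=1$ and $C$ is the whole space, Lemma~\ref{lem:osc} is this classical estimate. A hockey-stick form of Dobrushin's condition was introduced in \cite{BBGG19}. Asoodeh, Diaz, and Calmon \cite{ADC20} proved the two-point formula, which says that the $\sE_\gamma$ contraction coefficient of a kernel can be computed on point masses. Lemma~\ref{lem:osc} is a dual, localized form of that result. The later paper \cite{DA26b} obtains much better P-LMC mixing times by shifting the Gaussian noise over a block of steps, and it also relies on the two-point formula. We do not improve those rates.

\para{Relation to prior work on IMH.}
The coupling used in \cite{DA26a} appears in \cite{Liu96,RR11}, and \cite{DJKW24} shows that it is maximal. In particular, the pairwise estimate \eqref{eq:core} below is known, and only its derivation differs. The special role of the sublevel sets of $w$ underlies the exact formulas of \cite{Liu96,ST96}. Closest to our argument is Brown \cite[proof of Theorem~3]{Bro26}, who uses both the acceptance of all proposals outside the core and a one-step total variation bound on the core. He combines them with a split chain to study ergodic averages. For general kernels, Oberd\"orster \cite{Obe26} iterates a local Dobrushin condition at the cost of an exit probability; the agreement hypothesis in Lemma~\ref{lem:osc} removes that cost. From \cite{DA26a} we keep two short steps: testing the local coefficient on an atom, and interpolating between $\gamma=1$ and the warmness level.

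\para{Notation.}
All sets and functions are measurable, and so are singletons. We write $\mathcal P(C)$ for the probability measures concentrated on $C$, and $\mu(g):=\int g\,d\mu$. A Markov kernel $\sK$ acts on functions by $\sK g(x):=\int g(z)\sK(x,dz)$. The law at time $k$ is $\mu_k:=\mu_0\sK^k$, so that $\mu_k(A)=\mu_0(\sK^k\one_A)$.

\section{Preliminaries}

\subsection{\texorpdfstring{$\sE_\gamma$}{E-gamma}-divergence and oscillation}

For $\mu,\nu\in\mathcal P(\mathcal X)$ and $\gamma\ge1$, let
$$\sE_\gamma(\mu\|\nu):=\sup_A\{\mu(A)-\gamma\nu(A)\}\in[0,1].$$
The case $\gamma=1$ is the total variation distance $\TV$, which is symmetric. For a nonempty set $C\subseteq\mathcal X$ and a bounded function $g\ge0$ on $\mathcal X$, define
$$\osc_\gamma(g;C):=\Big(\sup_C g-\gamma\inf_C g\Big)_+.$$
We say that $\mu$ and $\nu$ \emph{agree outside $C$} if $\mu(A)=\nu(A)$ for all $A\subseteq C^c$. This is automatic when $C=\mathcal X$.

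\subsection{Projected Langevin Monte Carlo}

Let $\mathcal K\subset\mathbb R^d$ be compact and convex, with diameter $D$ and Euclidean projection $\Pi_{\mathcal K}$. Fix potentials $u_1,\dots,u_n$ on $\mathcal K$ and a step size $\eta>0$. We call $u_i$ $M_i$-smooth if $\nabla u_i$ is $M_i$-Lipschitz. From a state $x\in\mathcal K$, P-LMC draws a nonempty batch $B\subseteq\{1,\dots,n\}$ with probability $\beta_B$, draws $Z\sim\mathcal N(0,I_d)$ independently, and moves to
$$\Pi_{\mathcal K}\big(\psi_B(x)+\sqrt{2\eta}\,Z\big),\qquad \psi_B(x):=x-\frac{\eta}{|B|}\sum_{i\in B}\nabla u_i(x).$$
The batch law $\beta$ is arbitrary, and $\pi^\eta$ denotes the invariant distribution. With $Q$ the standard Gaussian upper tail, set $\theta_\gamma(0):=0$ and
$$\theta_\gamma(s):=Q\Big(\frac{\log\gamma}{s}-\frac s2\Big)-\gamma Q\Big(\frac{\log\gamma}{s}+\frac s2\Big),\qquad s>0.$$

\subsection{Independent Metropolis--Hastings}

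Let the target $\pi$ have density $w:\mathcal X\to[0,\infty)$ with respect to the proposal $q$. The IMH kernel is
$$\sK(x,dz)=\acc(x,z)\,q(dz)+r(x)\,\delta_x(dz),\qquad \acc(x,z):=1\wedge\frac{w(z)}{w(x)},$$
where $\acc(x,z):=1$ if $w(x)=0$, and $r(x):=1-\int\acc(x,z)q(dz)$ is the rejection probability. Since $w(x)\acc(x,z)=w(x)\wedge w(z)$ is symmetric, we have $\pi\sK=\pi$. For $R\ge1$, put
$$C_R:=\{w\le R\},\qquad h_R:=\pi(C_R),\qquad H_R:=1-h_R,\qquad \pi_R:=\pi(\cdot\mid C_R).$$
As in \cite{DA26a}, we consider only $R$ with $h_R>0$, and the local contraction coefficient of order $\alpha\ge1$ is
$$\rho_\alpha(R):=\sup\Big\{\frac{\sE_\alpha(\nu\sK\|\pi_R\sK)}{\sE_\alpha(\nu\|\pi_R)}:\ \nu\in\mathcal P(C_R),\ \sE_\alpha(\nu\|\pi_R)>0\Big\}.$$
An initial law is \emph{$L$-warm} if $\sE_L(\mu_0\|\pi)=0$, that is, if $\mu_0\le L\pi$. Applying $\sK^k$ then gives $\mu_k\le L\pi$.

\section{The Oscillation Inequality}

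The next lemma is the only tool we need to pass from one step to $k$ steps.

\begin{lemma}\label{lem:osc}
Let $\gamma\ge1$ and let $C\subseteq\mathcal X$ be nonempty. If $\mu,\nu\in\mathcal P(\mathcal X)$ agree outside $C$, then every bounded $g\ge0$ satisfies
\begin{equation}\label{eq:pair}
\mu(g)-\gamma\nu(g)\le \sE_\gamma(\mu\|\nu)\,\osc_\gamma(g;C).
\end{equation}
Consequently, suppose that for all $x,y\in C$ the laws $\sK(x,\cdot)$ and $\sK(y,\cdot)$ agree outside $C$ and $\sE_\gamma(\sK(x,\cdot)\|\sK(y,\cdot))\le\rho$. Then, for every set $A$ and every $k\ge0$,
\begin{equation}\label{eq:iterate}
\osc_\gamma(\sK^k\one_A;C)\le\rho^k.
\end{equation}
\end{lemma}

\begin{proof}
Let $m:=\inf_Cg$, $c:=\mu(C)=\nu(C)$, and $A_t:=\{x\in C:g(x)>t\}$. The set $C^c$ contributes $(1-\gamma)\int_{C^c}g\,d\mu\le0$ to the left side of \eqref{eq:pair}, so
$$\mu(g)-\gamma\nu(g)\le\int_0^\infty\big[\mu(A_t)-\gamma\nu(A_t)\big]\,dt.$$
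The integrand equals $-(\gamma-1)c$ on $[0,m)$ and is at most $c$ on $[m,\gamma m)$. Hence its integral over $[0,\gamma m)$ is at most zero. For $t\ge\gamma m$, it is at most $\sE_\gamma(\mu\|\nu)$, and it vanishes once $t\ge\sup_Cg$. This proves \eqref{eq:pair}.

Now take $\mu=\sK(x,\cdot)$ and $\nu=\sK(y,\cdot)$. The supremum over $x,y\in C$ gives $\osc_\gamma(\sK g;C)\le\rho\osc_\gamma(g;C)$. Since $\osc_\gamma(\one_A;C)\le1$, induction gives \eqref{eq:iterate}.
\end{proof}

The lemma does not ask the chain to stay in $C$. The values of $\sK^k\one_A$ outside $C$ may converge very slowly, but they never enter the right side of \eqref{eq:pair}.

\section{Global Contraction for Projected LMC}

In this section $\sK$ is the P-LMC kernel and $C$ is the whole state space $\mathcal K$. The bound \eqref{eq:plmc} below is \cite[Theorem~1]{DA26a}.

\begin{theorem}\label{thm:plmc}
Suppose that each $u_i$ is $M_i$-smooth on $\mathcal K$. For $\gamma\ge1$, set
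$$\rho_{\gamma,\beta}:=\sum_B\beta_B\,\theta_\gamma\Big(\frac{D(1+\eta M_B)}{\sqrt{2\eta}}\Big),\qquad M_B:=\frac1{|B|}\sum_{i\in B}M_i.$$
Then $\sE_\gamma(\mu\sK^k\|\nu\sK^k)\le\rho_{\gamma,\beta}^k\,\sE_\gamma(\mu\|\nu)$ for all $\mu,\nu\in\mathcal P(\mathcal K)$ and $k\ge0$. In particular, for every initial law,
\begin{equation}\label{eq:plmc}
\max\{\sE_\gamma(\mu_k\|\pi^\eta),\,\sE_\gamma(\pi^\eta\|\mu_k)\}\le\rho_{\gamma,\beta}^k.
\end{equation}
\end{theorem}

\begin{proof}
We first carry out the standard Gaussian computation \cite{BW18,ADC20}. Let $\|v\|=s>0$. The difference $\mathbb P(Z+v\in S)-\gamma\mathbb P(Z\in S)$ is largest when $S$ is the set where the density ratio $e^{\langle v,z\rangle-s^2/2}$ exceeds $\gamma$. This is the half-space $\{\langle v,z\rangle>st\}$ with $t=(\log\gamma)/s+s/2$. For any $t$, that half-space gives the value $Q(t-s)-\gamma Q(t)$. Therefore
\begin{equation}\label{eq:gauss}
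\sup_S\big\{\mathbb P(Z+v\in S)-\gamma\mathbb P(Z\in S)\big\}=\theta_\gamma(s)=\sup_{t\in\mathbb R}\{Q(t-s)-\gamma Q(t)\}.
\end{equation}
All three terms vanish when $s=0$. The last one shows that $\theta_\gamma$ is nondecreasing.

Fix $x,y\in\mathcal K$ and a set $A$. Put
$$v_B:=\frac{\psi_B(x)-\psi_B(y)}{\sqrt{2\eta}},\qquad S_B:=\big\{z:\Pi_{\mathcal K}\big(\psi_B(y)+\sqrt{2\eta}\,z\big)\in A\big\}.$$
Smoothness gives $\|v_B\|\le D(1+\eta M_B)/\sqrt{2\eta}$, so by \eqref{eq:gauss},
$$\sK(x,A)-\gamma\sK(y,A)=\sum_B\beta_B\big[\mathbb P(Z+v_B\in S_B)-\gamma\mathbb P(Z\in S_B)\big]\le\rho_{\gamma,\beta}.$$
Thus \eqref{eq:iterate} holds with $C=\mathcal K$ and $\rho=\rho_{\gamma,\beta}$. Applying \eqref{eq:pair} to $g=\sK^k\one_A$ and taking the supremum over $A$ proves the first claim. For \eqref{eq:plmc}, use $\pi^\eta\sK^k=\pi^\eta$ and $\sE_\gamma\le1$.
\end{proof}

\begin{remark}
The $f$-divergence bound \cite[Theorem~2]{DA26a} is obtained there by integrating \eqref{eq:plmc} over $\gamma$. That deduction is unaffected, and we do not repeat it.
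\end{remark}

\section{Local Contraction for Independent Metropolis--Hastings}\label{sec:imh}

We now let $\sK$ be the IMH kernel and take $C=C_R$. The rate is the largest rejection probability on the core,
$$\lambda_R:=\sup_{x\in C_R}r(x).$$
The following proposition collects what we need about one transition.

\begin{proposition}\label{prop:step}
For all $x,y\in C_R$, the laws $\sK(x,\cdot)$ and $\sK(y,\cdot)$ agree outside $C_R$, and $\TV(\sK(x,\cdot),\sK(y,\cdot))\le\lambda_R$. Moreover, $\lambda_R\le1-h_R/R$. If $q$ is non-atomic, then also $\lambda_R\le\rho_\alpha(R)$ for every $\alpha\ge1$.
\end{proposition}

\begin{proof}
A proposal $z\notin C_R$ has $w(z)>R$ and is accepted from every point of $C_R$. So both laws equal $q$ outside $C_R$. By symmetry, assume $w(x)\le w(y)$. Then $\acc(y,\cdot)\le\acc(x,\cdot)$, and hence $\sK(y,A)-\sK(x,A)\le r(y)\le\lambda_R$ for every $A$.

For $x,z\in C_R$ we have $\acc(x,z)\ge w(z)/R$. Integrating over $z\in C_R$ against $q$ gives $1-r(x)\ge h_R/R$.

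Finally, let $q$ be non-atomic and $x\in C_R$. Both $\pi_R$ and $\pi_R\sK$ are at most $\pi/h_R$, so neither charges $\{x\}$. Testing on this set gives $\sE_\alpha(\delta_x\|\pi_R)=1$ and $\sE_\alpha(\delta_x\sK\|\pi_R\sK)\ge r(x)$. Thus $\rho_\alpha(R)\ge r(x)$.
\end{proof}

We can now prove the local theorem. The bounds \eqref{eq:explicit} and \eqref{eq:rho} together are \cite[Theorem~3]{DA26a}.

\begin{theorem}\label{thm:imh}
Let $\mu_0$ be $L$-warm with $L>1$, and set $a_{L,\gamma}:=(L-\gamma)_+/(L-1)$. For all $\gamma\ge1$, $k\ge0$, and $R\ge1$ with $h_R>0$,
\begin{equation}\label{eq:imh}
\sE_\gamma(\mu_k\|\pi)\le a_{L,\gamma}\big[h_R\lambda_R^k+LH_R\big].
\end{equation}
In particular,
\begin{equation}\label{eq:explicit}
\sE_\gamma(\mu_k\|\pi)\le a_{L,\gamma}(L+1)\big[e^{-kh_R/R}+H_R\big],
\end{equation}
and, if $q$ is non-atomic, then for every $\alpha\ge1$,
\begin{equation}\label{eq:rho}
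\sE_\gamma(\mu_k\|\pi)\le a_{L,\gamma}(L+1)\big[h_R\rho_\alpha(R)^k+H_R\big].
\end{equation}
\end{theorem}

\begin{proof}
Fix a set $A$. Let $g:=\sK^k\one_A$, and let $\underline g$ and $\overline g$ be its infimum and supremum on $C_R$. By Proposition~\ref{prop:step} and the case $\gamma=1$ of Lemma~\ref{lem:osc},
\begin{equation}\label{eq:core}
\overline g-\underline g=\osc_1(\sK^k\one_A;C_R)\le\lambda_R^k.
\end{equation}
Since $0\le g\le1$ and $\mu_0(C_R^c)\le LH_R$, we have
$$\mu_k(A)=\mu_0(g)\le\overline g+(1-\overline g)LH_R,\qquad \pi(A)=\pi(g)\ge h_R\,\underline g.$$
Subtracting and using $h_R+H_R=1$ gives
$$\mu_k(A)-\pi(A)\le h_R(\overline g-\underline g)+\big[\overline g+(1-\overline g)L\big]H_R\le h_R\lambda_R^k+LH_R.$$
The number $a:=a_{L,\gamma}$ lies in $[0,1]$ and satisfies $a+(1-a)L\le\gamma$. Since $\mu_k\le L\pi$,
\begin{equation}\label{eq:interp}
\mu_k(A)-\gamma\pi(A)\le a\big[\mu_k(A)-\pi(A)\big]+(1-a)\big[\mu_k(A)-L\pi(A)\big]\le a\big[\mu_k(A)-\pi(A)\big].
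\end{equation}
The last two displays prove \eqref{eq:imh}. The two bounds on $\lambda_R$ in Proposition~\ref{prop:step} then give \eqref{eq:explicit} and \eqref{eq:rho}.
\end{proof}

This completes the proofs of both theorems. The two corollaries below are not needed for them and are proved in the appendix. The first says that the local SDPI holds over any number of steps with no tail term, and that its coefficient does not depend on the order $\alpha$.

\begin{corollary}\label{cor:exact}
If $\mu,\nu\in\mathcal P(\mathcal X)$ agree outside $C_R$, then for all $\alpha\ge1$ and $k\ge0$,
$$\sE_\alpha(\mu\sK^k\|\nu\sK^k)\le\lambda_R^k\,\sE_\alpha(\mu\|\nu).$$
In particular, $\rho_\alpha(R)\le\lambda_R$, with equality when $q$ is non-atomic.
\end{corollary}

Together with Proposition~\ref{prop:step}, this recovers the estimate $\rho_\alpha(R)\le1-h_R/R$ of \cite[Proposition~3]{DA26a}.

\subsection{Polynomial rates under moment conditions}

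Because \eqref{eq:core} holds for every core, we may choose the core after seeing the two starting points. This gives the polynomial rate of \cite{DJKW24}, in the warm-start form of \cite[Corollary~4]{DA26a}, with an explicit constant.

\begin{corollary}\label{cor:moment}
Suppose that $M_p:=q(w^p)<\infty$ for some $p>1$, and let $\mu_0$ be $L$-warm with $L>1$. Then, for all $\gamma\ge1$ and $k\ge1$,
$$\sE_\gamma(\mu_k\|\pi)\le a_{L,\gamma}(L+3)M_p\Big(\frac{2(p-1)}{ek}\Big)^{p-1}.$$
\end{corollary}

\section{Discussion and Future Work}

The global and local theorems of \cite{DA26a} are two cases of one contraction estimate for test functions. For P-LMC, the estimate applies on the whole space. For IMH, it applies on each core, and the tail mass $H_R$ is paid only once, when the final test function is integrated against $\mu_0$ and $\pi$.

The argument depends on exact agreement of the transition laws outside the core. This generally fails when the proposal depends on the current state, as in random-walk Metropolis or the Metropolis-adjusted Langevin algorithm, and we make no claim about those chains. It would be interesting to know whether approximate agreement can give better bounds for them than exit probabilities do.

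\appendices
\section{Proofs Omitted from Section~\ref{sec:imh}}

Both proofs use \eqref{eq:core}, which does not involve the initial law.

\subsection{Proof of Corollary~\ref{cor:exact}}

For $g=\sK^k\one_A$, we have $\osc_\alpha(g;C_R)\le\osc_1(g;C_R)\le\lambda_R^k$. Inserting this in \eqref{eq:pair} and taking the supremum over $A$ proves the inequality. Any law in $\mathcal P(C_R)$ agrees with $\pi_R$ outside $C_R$, so the case $k=1$ gives $\rho_\alpha(R)\le\lambda_R$. For non-atomic $q$, the reverse inequality is in Proposition~\ref{prop:step}.

\subsection{Proof of Corollary~\ref{cor:moment}}

Let $R_0:=(2M_p)^{1/(p-1)}$, which is at least $1$ by Jensen's inequality. Since $\pi(w^{p-1})=M_p$, Markov's inequality gives $h_R\ge1/2$ for all $R\ge R_0$. Given $x,y\in\mathcal X$, choose $R:=\max\{R_0,w(x),w(y)\}$, so that $x,y\in C_R$. By \eqref{eq:core} and Proposition~\ref{prop:step},
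$$\sK^k(x,A)-\sK^k(y,A)\le e^{-k/(2R)}\le c_p\Big(\frac Rk\Big)^{p-1}\le\frac{c_p}{k^{p-1}}\big[2M_p+w(x)^{p-1}+w(y)^{p-1}\big],$$
where $c_p:=\sup_{t>0}t^{p-1}e^{-t/2}=(2(p-1)/e)^{p-1}$. Integrating against $\mu_0(dx)\pi(dy)$ and using $\mu_0\le L\pi$ gives
$$\mu_k(A)-\pi(A)\le c_p(L+3)M_p\,k^{-(p-1)}.$$
The claim now follows from \eqref{eq:interp}.

\end{document}
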